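# Online Low Rank Embedding under Every Monotone Norm

Claude

*Autonomous unpublished manuscript*

***Abstract*—In online PCA, each arriving point must be given low dimensional coordinates at once, and the result is judged at the end under the best isometry. Published guarantees concern the Frobenius and spectral norms, and those with relative error need more coordinates as the aspect ratio of the data grows. We allow any monotone norm of the per-point errors, such as the sum of distances, the worst single point, or the worst group.**

**The best constant competitive ratio in this generality is $\sqrt2$. A randomized algorithm attains $\sqrt2+\epsilon$ with $\mathrm{poly}(k/\epsilon)\log n$ coordinates, whatever the aspect ratio. For large $k$, any smaller constant requires polynomially many coordinates in $n$. We also give a deterministic algorithm that uses exactly $k$ coordinates, knows nothing about the data in advance, and is $\tilde O(k^{3/2})$-competitive. With $2k$ coordinates its ratio is $\tilde O(k)$, which is nearly optimal for deterministic algorithms whose dimension depends only on $k$.**

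***Keywords*-low rank approximation; online algorithms; subspace approximation; dimension reduction**

## I. Introduction

Principal Component Analysis (PCA) describes points $a_1,\dots,a_n\in\mathbb R^d$ by their coordinates in the $k$-dimensional subspace that minimizes the sum of squared distances. Many uses call for a different loss. With outliers one prefers the sum of distances. A plot in which every point is to be trusted needs the largest distance to be small. Data drawn from several populations suggests the error of the worst served group [17].

Each of these losses is a *monotone norm* of the vector of distances. This means a norm $N$ on $\mathbb R^n$ with $N(x)\le N(x')$ whenever $|x_t|\le|x'_t|$ for all $t$.

*Online model.* We use the model of [3], [2], with $N$ in place of the Euclidean norm.

**Definition I.1** (Online embedding)**.** *An integer $k$ and a monotone norm $N$ are given. The points arrive in order, and on seeing $a_t$ the algorithm must output $y_t\in\mathbb R^r$, where $r\le d$. Its error is*
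$$\mathrm{ALG}=\min_{\Phi\in\mathbb R^{d\times r},\ \Phi^T\Phi=I}N\big((\|a_t-\Phi y_t\|)_{t\le n}\big).$$
*The cost of a subspace $U$ is $\mathrm{cost}(U)=N((\mathrm{dist}(a_t,U))_{t\le n})$, and $\mathrm{OPT}$ is the least cost of a $k$-dimensional subspace.*

*Prior work.* For the Frobenius norm, Boutsidis et al. [3] obtained additive error. Bhaskara, Lattanzi, Vassilvitskii and Zadimoghaddam [2], whose paper is our starting point, reached squared error $(1+\epsilon)\mathrm{OPT}^2+\epsilon\xi$ with $O(kL^4/\epsilon^2)$ coordinates. Here $L$ is a known bound on $\log(\|A\|_F^2/\xi)$, and $A$ has the points as columns. The later bound of Braverman et al. [4] likewise grows with the logarithm of a condition number.

These relative error algorithms are *incremental*: they project onto a subspace that only grows. This has two drawbacks. On the stream $a_t=z^tu+e_t$, with $u,e_1,e_2,\dots$ orthonormal and $z$ large, every point is far from the span of its predecessors. Residual based selection therefore keeps all of them, although one line fits the data. Also, under the worst-group norm, incremental algorithms lose a factor of almost $k$ even on $0/1$ inputs (Section VI).

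### A. Our contributions

*1) The optimal constant ratio.*

**Theorem I.2.** *For every monotone norm and all $\epsilon,\beta\in(0,1/2)$, there is a randomized online algorithm with*
$$r=O\big(\epsilon^{-4}(k\log 2k)^6\,(k+\log(n/\beta))\big)$$
*and the following guarantee. Fix an input and a $k$-dimensional subspace $U$. With probability at least $1-\beta$, there are an isometry $\Phi$ and a vector $\zeta\in\mathbb R^n$ such that*
$$\|a_t-\Phi y_t\|\le(\sqrt2+\epsilon)\,\mathrm{dist}(a_t,U)+\zeta_t\ \text{ for all }t,\qquad N(\zeta)\le\epsilon\,\mathrm{cost}(U).$$
*In particular, $\mathrm{ALG}\le(\sqrt2+2\epsilon)\mathrm{OPT}$ with probability at least $1-\beta$.*

**Theorem I.3.** *Let $\epsilon\in(0,1)$, $k\ge8/\epsilon^2$, $b\ge2$ and $n=kb^k$. For a suitable partition of the indices into groups, let $N$ be the largest Euclidean norm of a group. Every randomized algorithm with $r$ coordinates has an input on which*
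$$\Pr[\mathrm{ALG}\le(\sqrt2-\epsilon)\mathrm{OPT}]\le16kr/(\epsilon^2b).$$

So for fixed $\epsilon$ and large fixed $k$, ratio $\sqrt2+\epsilon$ takes $O(\log n)$ coordinates, while ratio $\sqrt2-\epsilon$ takes $\Omega(n^{1/k})$.

*2) Embedding into exactly $k$ dimensions.* Define the *width* of $U$ as its cost in the worst single direction:
$$\mathrm{wid}(U)=\max\{N((\langle w,a_t\rangle)_{t\le n}):w\perp U,\ \|w\|\le1\}\ \le\ \mathrm{cost}(U).$$

**Theorem I.4.** *For every monotone norm and every $k\le r\le\min(2k,d)$, there is a deterministic online algorithm with the following guarantee. For every $k$-dimensional $U$, there are an isometry $\Phi$ and a vector $\zeta$ such that*
$$\|a_t-\Phi y_t\|^2\le\mathrm{dist}(a_t,U)^2+\zeta_t^2\ \text{ for all }t,\qquad N(\zeta)\le O\!\left(\frac{(k\log2k)^{3/2}}{\sqrt{r-k+1}}\right)\mathrm{wid}(U).$$

This algorithm uses no bound on $n$, on OPT or on the aspect ratio, and its guarantee holds for every prefix. As an example, take $k=2$ and the maximum norm. If the points lie within $\Delta$ of an unknown plane through the origin, they can be drawn in $\mathbb R^2$ as they arrive, with *every* pairwise distance correct to $O(\Delta)$.

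When the noise is spread over many directions, the width can be far below the cost. The ratio is then close to $1$.

**Theorem I.5.** *(a) For all $k\ge2$ and $r$, there is a monotone norm under which no deterministic algorithm with $r$ coordinates has ratio below $\lfloor k/2\rfloor/2$. (b) Under the maximum norm, no deterministic algorithm with $k$ coordinates has ratio below $\sqrt k/2$.*

*Scope.* Our algorithms store the past points. As first described, they solve offline problems exactly. Section V shows that an approximate solver suffices. Theorem I.3 does not exclude ratio $1+\epsilon$ for particular norms, and we do not settle whether it is attainable for $\ell_p$, $p\ne2$, independently of the aspect ratio.

### B. Related work

Karnin and Liberty [13] give additive spectral guarantees in the same model. For other losses, the closest results are online coresets. Woodruff and Yasuda [19] construct them for $\ell_p$ subspace approximation, and Esfandiari et al. [10] for $\ell_\infty$. These works select points, and their bounds depend on a condition number.

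Woodruff and Zhou [20] bound the total change of a near-optimal subspace under the Frobenius norm. Our tracking problem weights each change by the harm it does to old points. In spirit it resembles nested convex body chasing [5]. Online embedding of general metrics [15] and the regret version of online PCA [6] have different objectives.

### C. Overview of techniques

*Moving the coordinate system.* Since $\Phi$ is chosen in hindsight, the algorithm may rotate its basis. A rotation makes the old outputs inconsistent with the new basis. The damage is at most the angle turned times the widths of the two subspaces, however long the old points are. So we need a path of subspaces along which "angle times width" has a bounded sum. Carrying a basis along a path goes back to Kato [14], and we use the direct rotation of Davis and Kahan [9].

*A hierarchy of lazy anchors.* We keep one anchor subspace for each angular precision $\eta_s$, and replace it only when no nearby subspace fits the data. A variant of the geometric lemma of [2] limits level $s$ to $O(k\log(1/\eta_s))$ failures. The logarithm now multiplies a tiny angle, so the sum over all levels converges. The coarsest level uses Frequent Directions [11].

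*Repairing a random projection.* A random projection $G$ [16] distorts each point in proportion to its length, which may dwarf OPT. We shrink $G$ slightly, so that the missing quadratic form $I-G^TG$ is small and positive on every subspace we meet. We then embed the stream with respect to *that form* and append the result. The two parts are together exactly isometric on the target subspace, and the $\mathrm{poly}(k)$ loss is scaled down to $\epsilon$. Completing a contraction to an isometry is classical [12]. Here it must be done online, on an unknown subspace, for a form that is indefinite on $\mathbb R^d$.

## II. Notation and preliminaries

We write $P_V$ for the orthogonal projection onto $V$. For a matrix $M$ with $n$ columns, $|M|$ is $N$ applied to the column lengths. The matrix $A_t$ has columns $a_1,\dots,a_t$ followed by zeros. A subscript $t$ on cost, wid or OPT refers to $A_t$.

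The seminorm $h_t(w)=|w^TA_t|$ is nondecreasing in $t$. It is the support function of the compact symmetric convex set
$$K_t=\{c:\langle w,c\rangle\le h_t(w)\text{ for all }w\}.$$
Hence $K_0\subseteq K_1\subseteq\cdots$ and $\mathrm{wid}_t(V)=\max_{c\in K_t}\mathrm{dist}(c,V)$. Let $\omega_t\le\mathrm{OPT}_t$ be the least value of $\mathrm{wid}_t$ over $k$-dimensional subspaces.

A subspace $V$ *$(\theta,\eta)$-fits* $K_t$ if
$$\mathrm{dist}(c,V)\le\theta+\eta\|c\|\qquad\text{for all }c\in K_t.\tag1$$
Suppose that this fails and $\theta>0$. Shrinking an offending point gives a *violator*: a point $c\in K_t$ with $\mathrm{dist}(c,V)=\theta$ and $\|c\|\le\theta/\eta$.

For subspaces of equal dimension with principal angles $\varphi_i$, put
$$D(V,W)=\sum_i\sin\varphi_i=\|P_{V^\perp}P_W\|_*=\tfrac12\|P_V-P_W\|_*,$$
where $\|\cdot\|_*$ is the nuclear norm. This is a metric.

### A. Three geometric lemmas

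The first lemma adapts [2, Lemma II.1], using a regularized determinant as in [7].

**Lemma II.1.** *Let $\theta>0$ and $0<\eta\le1/2$. Let $c_1,\dots,c_m$ have length at most $\theta/\eta$ and lie within $\theta/\sqrt8$ of a $k$-dimensional subspace $U$. Suppose there are unit vectors $w_j$ with*
$$\langle w_j,c_j\rangle=\theta,\qquad\sum_{i<j}\langle w_j,c_i\rangle^2\le\theta^2/8.$$
*Then $m\le20k\ln(1/\eta)$.*

*Proof:* Let $M_j=I+8\theta^{-2}\sum_{i\le j}c_ic_i^T$. Then $w_j^TM_{j-1}w_j\le2$, so Cauchy–Schwarz gives $c_j^TM_{j-1}^{-1}c_j\ge\theta^2/2$. Thus $\det M_j\ge5\det M_{j-1}$.

By Fischer's inequality, $\det M_m$ is at most the product of the determinants of its blocks on $U$ and $U^\perp$. Bounding each through its trace gives
$$5^m\le\big(1+8m/(k\eta^2)\big)^k e^m.$$
We may assume $x=m/k\ge1$. Then $e^{0.6x}\le9x/\eta^2$. Since $9x\le16e^{0.3x}$, we get $e^{0.3x}\le16/\eta^2\le\eta^{-6}$. ■

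The second lemma turns (1) into a nearby subspace of small width, which we call a *witness* for $V$. It is proved in Section VII.

**Lemma II.2.** *Let $\theta>0$, $\theta\ge\omega_t$ and $0<\eta\le1/8$. If $V$ $(\theta,\eta)$-fits $K_t$, then there is a subspace $W$ of the same dimension with*
$$D(V,W)\le4k\eta,\qquad\mathrm{wid}_t(W)\le\Gamma\theta,\qquad\text{where }\Gamma=9\sqrt k.$$
*Moreover, $W=H\oplus(V\cap H^\perp)$, where $H$ belongs to a list of at most $k+1$ subspaces that depends only on $K_t$ and includes $\{0\}$.*

The third lemma carries a basis from one subspace to another. We need it for a general symmetric matrix $Q$.

**Lemma II.3.** *Let $W,W'$ have dimension $\ell$, and let $Q$ be positive definite on $W+W'$. Measure lengths and angles in $W+W'$ with $Q$, and let $\varphi_i$ be the principal angles. For every orthonormal basis $\Psi$ of $W$, there is an orthonormal basis $\Psi'$ of $W'$ with*
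$$\Psi'-\Psi=\sum_{i:\varphi_i>0}\tan(\varphi_i/2)\,(\nu_i+\nu_i')\,x_i^T.$$
*Here $x_i\in\mathbb R^\ell$ are Euclidean unit vectors, and $\nu_i,\nu_i'\in W+W'$ are unit vectors orthogonal to $W$ and $W'$ respectively.*

*Proof:* Let $v_i,v_i'$ be the principal vectors. Write $\Psi=\sum_iv_ix_i^T$ with orthonormal $x_i$, and put $\Psi'=\sum_iv_i'x_i^T$. For $\varphi_i>0$ set
$$\nu_i=\frac{v_i'-\cos\varphi_i\,v_i}{\sin\varphi_i},\qquad\nu_i'=\frac{\cos\varphi_i\,v_i'-v_i}{\sin\varphi_i}.$$
These are unit vectors with the stated orthogonality, and their inner product is $\cos\varphi_i$. Adding them gives $v_i'-v_i=\tan(\varphi_i/2)(\nu_i+\nu_i')$. ■

## III. Tracking a subspace

Fix $k\le\ell\le\min(2k,d)$. At step $t$ the algorithm of this section receives $a_t$ and a *scale* $\delta_t\ge\omega_t$. The scales are nondecreasing, each is zero or an integer power of two, and $\delta_0=0$. An *epoch* is a maximal interval of steps with the same positive scale.

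The algorithm holds a current $\ell$-dimensional subspace, which it changes by *moves*. A move made during step $t$ has *time* $\tau=t-1$, the number of points already embedded. The *price* of a move $W\to W'$ at time $\tau$ is
$$D(W,W')\big(\mathrm{wid}_\tau(W)+\mathrm{wid}_\tau(W')+\delta_\tau\big).$$

Put $\Lambda=(100k)^3$ and $J=100k\ln\Lambda$. In an epoch of scale $\delta$, define for $s\ge0$
$$\theta=\delta\sqrt{\frac{8J}{\ell-k+1}},\qquad\Lambda_s=\Lambda^{2^s},\qquad\eta_s=\Lambda_s^{-5},\qquad\theta_s=\frac{\Lambda_s}{\Lambda}\theta.$$
Thus $\theta_0=\theta\ge\sqrt8\,\delta$, $\theta_{s+1}=\Lambda_s\theta_s$ and $20k\ln(1/\eta_s)=2^sJ$. For any $1\le\Gamma\le17k^2$ we have
$$\max(3J,3\Gamma,12k)\le\Lambda,\qquad16\Gamma^2J\le\Lambda^2,\qquad2^s\Lambda\le\Lambda_s.\tag2$$

**Theorem III.1.** *For every $\ell$-dimensional $V^*$, the path of Algorithm 1 can be extended by finitely many moves at time $n$ so that it ends at $V^*$. The extended path has total price $O(J\Gamma\theta+k\,\mathrm{wid}(V^*))$, where $\theta$ corresponds to the scale $\delta_n$. It visits $O(n^2k)$ distinct subspaces.*

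### A. Outline and description of the algorithm

The algorithm keeps anchors $V^0,V^1,\dots$, of which only finitely many are distinct. At level $s$, fits, violators and witnesses always refer to the parameters $(\theta_s,\eta_s)$.

---
**Algorithm 1** Tracking with lazy anchors

Start with all anchors and the current subspace equal to one arbitrary $\ell$-dimensional subspace. At step $t$:

1. If $\delta_t=0$, move to an $\ell$-dimensional subspace containing $K_t$, set all anchors equal to it, and end the step.
2. If $t$ begins an epoch, set $S=0$. Let $\bar V^q$ denote the anchors at the start of the step.
3. While $V^0$ does not fit $K_t$, make an *update*. Take a violator $c$ and let $X=V^0+\mathrm{span}(c)$. Let $\lambda$ be the least eigenvalue of $S+cc^T$ on $X$, with eigenvector $v$. Set $S\leftarrow S+cc^T-\lambda P_X$ and $V^0\leftarrow X\cap v^\perp$.
4. If there was an update, let $s=0$. Otherwise let $s$ be least such that $V^{s+1}$ does not fit $K_t$, and say that level $s+1$ *fails*. If no such $s$ exists, end the step.
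5. Choose $R>s$ so large that $W^R:=\bar V^R$ is the current subspace and $\mathrm{wid}_{t-1}(W^R)\le\Gamma\theta_R$. For $s\le q<R$, let $W^q$ be a witness for $\bar V^q$ on $K_{t-1}$. Let $W$ be a witness for $V^s$ on $K_t$.
6. Move along $W^R\to W^{R-1}\to\dots\to W^s\to W$. Set $V^q\leftarrow W$ for all $q>s$.
---

After step $t$, three invariants hold:

- every $V^q$ fits $K_t$;
- $D(V^q,V^{q+1})\le4k\eta_q$ for every $q$;
- $V^q$ is the current subspace for all large $q$.

They follow by induction from Lemma II.2, because $\Gamma\theta_s\le\theta_{s+1}$ and an increase of scale only relaxes (1). In particular, line 5 is well defined.

We call $s$ the *type* of the step. The last move of a step that makes an update is *coarse*. All other moves in line 6 are *fine*.

### B. Analysis

**Lemma III.2.** *An epoch contains at most $J$ updates.*

*Proof:* Suppose not, and let $c_1,\dots,c_m$ be its first $m=\lfloor J\rfloor+1$ violators. They lie in one $K_t$ of the epoch, hence within $\delta$ of a $k$-dimensional $U$.

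The matrix $S$ is always positive semidefinite with range in $V^0$. Just before update $j$,
$$\sum_{i<j}c_ic_i^T=S+\sum_{i<j}\lambda_iP_{X_i},\qquad\dim X_i=\ell+1.$$
Taking the trace against $P_{U^\perp}$ gives $(\ell+1-k)\sum_{i<j}\lambda_i\le J\delta^2$, so $\sum_{i<j}\lambda_i\le\theta^2/8$.

Let $w_j$ be the unit vector along the component of $c_j$ orthogonal to $V^0$. Then $\langle w_j,c_j\rangle=\theta$ and $Sw_j=0$. Hence $\sum_{i<j}\langle w_j,c_i\rangle^2\le\theta^2/8$. Lemma II.1 gives $m\le J$, a contradiction. ■

**Lemma III.3.** *In an epoch, level $s+1$ fails at most $2^{s+1}J$ times.*

*Proof:* Suppose not. Take violators $c_j$ at the first $\lfloor2^{s+1}J\rfloor+1$ failures, with unit vectors $w_j\perp V^{s+1}$ defined as above.

Consider failure $j\ge2$. The anchor $V^{s+1}$ was last set at a step $t'$ of this epoch, no earlier than failure $j-1$. It was set to a witness of level at most $s$, so $\mathrm{wid}_{t'}(V^{s+1})\le\Gamma\theta_s$. Since $c_1,\dots,c_{j-1}\in K_{t'}$, (2) gives
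$$\sum_{i<j}\langle w_j,c_i\rangle^2\le2^{s+1}J\,\Gamma^2\theta_s^2\le\Lambda_s^2\theta_s^2/8=\theta_{s+1}^2/8.$$
All these violators lie within $\delta$ of one $k$-dimensional subspace. This contradicts Lemma II.1 for $(\theta_{s+1},\eta_{s+1})$. ■

**Lemma III.4.** *The fine moves of an epoch have total price at most $\theta$.*

*Proof:* Passing through the two anchors shows that $D(W^{q+1},W^q)\le12k\eta_q$. The price of this move is therefore at most
$$12k\eta_q\cdot3\Gamma\theta_{q+1}\le\Lambda\cdot\Lambda_q^{-5}\cdot\Lambda_q^2\theta\le\Lambda_q^{-2}\theta.\tag3$$
If the move $W^s\to W$ is fine, it joins two witnesses for the same anchor, and so it obeys (3) with $q=s$. The fine moves of a step of type $s$ thus have price at most $3\Lambda_s^{-2}\theta$.

By Lemmas III.2 and III.3, there are at most $3\cdot2^sJ\le\Lambda_s$ steps of type $s$. The total is at most $\sum_s3\theta/\Lambda_s\le\theta$. ■

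*Proof of Theorem III.1:* Moves in line 1 have price zero. If $\delta_n=0$, move directly to $V^*$, at price at most $\ell\,\mathrm{wid}(V^*)$.

Now let $\delta_n>0$. An update changes $V^0$ by at most $1$ in the metric $D$. The coarse move of a step with $j$ updates therefore has price at most $(j+8k\eta_0)\cdot3\Gamma\theta$. So an epoch has price $O(J\Gamma\theta)$. These bounds sum geometrically over the epochs.

To extend the path, take witnesses for the final anchors on $K_n$ and move along $W^R\to\dots\to W^0\to V^*$. By (3), all but the last of these moves have total price at most $\theta$. The last has price at most $\ell(2\Gamma\theta+\mathrm{wid}(V^*))$.

Finally, every subspace visited other than $V^*$ has the form $H\oplus(V\cap H^\perp)$. Here $V$ is one of at most $2n+1$ subspaces that serve as anchors between steps, and $H$ is one of at most $(n+1)(k+1)$ subspaces. ■

## IV. Online embeddings

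### A. A deterministic algorithm

*1) Description of the algorithm.* Run Algorithm 1 with $\ell=r$, taking $\delta_t$ to be $\omega_t$ rounded up to a power of two (zero stays zero). Carry an orthonormal basis along the path. If $\Phi_t$ is the basis after step $t$, output $y_t=\Phi_t^Ta_t$.

A change of basis $\Phi\to\Phi'$ at time $\tau$ has *drift* $|(\Phi'-\Phi)^TA_\tau|$. For moves that are not coarse, we use Lemma II.3 with $Q=I$. Since $\tan(\varphi/2)\le\sin\varphi$, the drift is at most
$$\sum_i\sin\varphi_i\,\big(h_\tau(\nu_i)+h_\tau(\nu_i')\big),$$
which is at most the price.

The same rule for coarse moves would already give ratio $\mathrm{poly}(k)$. To save the factor $\Gamma$, we use the next lemma for them. It is proved in Section VII.

**Lemma IV.1.** *Let $V,V'$ be $\ell$-dimensional subspaces that $(\theta',\eta_0)$-fit $K_\tau$, and let $j=\ell-\dim(V\cap V')$. Let $W,W'$ be within distance $4k\eta_0$ of $V,V'$ respectively, and suppose both have $\mathrm{wid}_\tau$ at most $9\sqrt k\,\theta'$. Then every orthonormal basis of $W$ can be changed into one of $W'$ with drift at most $(4j+1)\theta'$.*

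*2) Analysis.*

*Proof of Theorem I.4:* Choose an $\ell$-dimensional $V^*\supseteq U$, and extend the path to $V^*$.

For each coarse move, apply Lemma IV.1 to the old and new values of $V^0$. Both fit $K_{t-1}$, and $j$ is at most the number of updates in the step. By Lemmas III.2 and III.4, an epoch has drift at most $(5J+1)\theta$.

For the final move $W^0\to V^*$, apply Lemma IV.1 with $V=V^0$, $V'=W'=V^*$ and $\theta'=\max(\theta,\mathrm{wid}(U))$. If $\delta_n=0$, use Lemma II.3 for this move.

The total drift is $O(J\theta+k\,\mathrm{wid}(U))$. Since $\delta_n\le2\,\mathrm{wid}(U)$, this is $O(J^{3/2}/\sqrt{\ell-k+1})\,\mathrm{wid}(U)$.

Let $\Phi^*$ be the resulting basis of $V^*$, and let $Y$ have columns $y_t$. Telescoping in each column gives
$$\Phi^{*T}A_n-Y=\sum_{\text{moves}}(\Phi'-\Phi)^TA_\tau.\tag4$$
So for $\zeta_t=\|\Phi^{*T}a_t-y_t\|$, the norm $N(\zeta)$ is at most the total drift. Lastly,
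$$\|a_t-\Phi^*y_t\|^2=\mathrm{dist}(a_t,V^*)^2+\zeta_t^2\le\mathrm{dist}(a_t,U)^2+\zeta_t^2.\qquad■$$

### B. A $(\sqrt2+\epsilon)$ approximation

*1) Description of the algorithm.* Run Algorithm 1 with $\ell=2k$, now taking $\delta_t$ to be $\mathrm{OPT}_t$ rounded up to a power of two. Fix $k$-dimensional subspaces $U_t$ with $\mathrm{cost}_t(U_t)\le\delta_t$. By Theorem III.1, for any $V^*\supseteq U$ the total price is at most $\rho\,\mathrm{cost}(U)$, where $1\le\rho=O((k\log2k)^{3/2})$.

For a large absolute constant $C$, put
$$\gamma=\Big(\frac{\epsilon}{6\rho}\Big)^2,\qquad m=\Big\lceil\frac{C(k+\ln(n/\beta))}{\gamma^2}\Big\rceil,\qquad r=m+2k.$$
If $r>d$, we output $a_t$ itself. Otherwise we proceed as follows.

---
**Algorithm 2** Repairing a random projection

1. Draw an $m\times d$ matrix $G$ with independent $\mathcal N(0,(1-\gamma)/m)$ entries. Let $Q=(I-G^TG)/\gamma$.
2. Carry a $Q$-orthonormal basis along the path of Algorithm 1, using Lemma II.3 for every move. If positive definiteness ever fails, output zeros from then on.
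3. If $\Psi_t$ is the basis after step $t$, output $y_t=\big(Ga_t,\ \sqrt\gamma\,\Psi_t^TQa_t\big)$.
---

*2) Analysis.* Fix a $2k$-dimensional $V^*\supseteq U$, and extend the path to it. The extended path does not depend on $G$.

Consider all subspaces $W+W'+U_\tau+\mathrm{span}(a_t)$ with $W,W'$ on this path and $\tau,t\le n$. There are $(2nk)^{O(1)}$ of them, each of dimension at most $5k+1$.

We use the following standard bound [8]. On a fixed $p$-dimensional subspace, a matrix with $m$ rows of independent $\mathcal N(0,1/m)$ entries has all singular values in $1\pm(\sqrt p+u)/\sqrt m$, except with probability $2e^{-u^2/2}$. By a union bound, with probability at least $1-\beta$, all vectors $z$ in all of our subspaces satisfy $\|Gz\|^2\in(1-\gamma)(1\pm\gamma/2)\|z\|^2$. For these $z$,
$$\tfrac12\|z\|^2\le z^TQz\le\tfrac32\|z\|^2.\tag5$$
We assume (5) from now on.

**Lemma IV.2.** *For a move $W\to W'$ at time $\tau$, the quantity $|(\Psi'-\Psi)^TQA_\tau|$ is at most six times the price.*

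*Proof:* The sines of the principal angles are the singular values of the quotient map $W'\to(W+W')/W$. By (5) and the min-max principle, measuring with $Q$ increases each by a factor of at most $2$.

Let $\nu\in W+W'$ be a $Q$-unit vector that is $Q$-orthogonal to $W$. Put $X=W+W'+U_\tau$ and $w=P_XQ\nu$. Then $w\perp W$, and $\|w\|\le\sqrt2$ by (5). For $t\le\tau$,
$$\nu^TQa_t=\langle w,a_t\rangle+\nu^TQP_{X^\perp}a_t.$$
Cauchy–Schwarz for $Q$ on $X+\mathrm{span}(a_t)$ bounds the last term in absolute value by $\sqrt2\,\mathrm{dist}(a_t,U_\tau)$. Hence
$$|\nu^TQA_\tau|\le\sqrt2\,(\mathrm{wid}_\tau(W)+\delta_\tau).$$
The same holds with $W'$ in place of $W$. Lemma II.3 now gives the bound
$$2\sqrt2\,D(W,W')\big(\mathrm{wid}_\tau(W)+\mathrm{wid}_\tau(W')+2\delta_\tau\big).\qquad■$$

*Proof of Theorem I.2:* Let $\Psi^*$ be the final basis of $V^*$, and define the linear map
$$Fa=(Ga,\ \sqrt\gamma\,\Psi^{*T}Qa).$$
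Put $\zeta_t=\|y_t-Fa_t\|$. Telescoping as in (4) and applying Lemma IV.2, we get
$$N(\zeta)\le6\sqrt\gamma\,\rho\,\mathrm{cost}(U)=\epsilon\,\mathrm{cost}(U).$$

For $v\in V^*$ we have $\Psi^*\Psi^{*T}Qv=v$. So for every $a\in\mathbb R^d$,
$$\langle Fv,Fa\rangle=\langle Gv,Ga\rangle+\gamma\,v^TQa=\langle v,a\rangle.$$
Thus $F$ is an exact isometry on $V^*$, and it maps $V^{*\perp}$ into $(FV^*)^\perp$.

Let $b_t=P_{V^{*\perp}}a_t$. Bessel's inequality for $Q$ on $V^*+\mathrm{span}(a_t)$ gives
$$\|Fb_t\|^2\le\|Gb_t\|^2+\gamma\,b_t^TQb_t=\|b_t\|^2.$$

Define $\Phi$ on $FV^*$ as the inverse of $F|_{V^*}$. On $(FV^*)^\perp$, let it be a uniformly random isometry into $V^{*\perp}$, a space of dimension at least $m$. By the spherical cap bound,
$$\Pr\big[\langle b_t,\Phi Fb_t\rangle<-\epsilon\|b_t\|^2\big]\le e^{-m\epsilon^2/2}<1/n.$$
Some choice of $\Phi$ therefore avoids all $n$ events. For this choice,
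$$\|a_t-\Phi Fa_t\|^2=\|b_t-\Phi Fb_t\|^2\le(2+2\epsilon)\|b_t\|^2\le(\sqrt2+\epsilon)^2\,\mathrm{dist}(a_t,U)^2.$$
The triangle inequality completes the proof. ■

## V. Removing the exact offline solver

Suppose we only have a routine that returns a $k$-dimensional $U_t$ with $\mathrm{cost}_t(U_t)\le\alpha\,\mathrm{OPT}_t$. For the maximum norm, for example, $\alpha=O(\sqrt{\log n})$ is achievable in polynomial time [18]. Let $\delta_t$ be $\max_{\tau\le t}\mathrm{cost}_\tau(U_\tau)$, rounded up to a power of two.

One subgradient of $N$ suffices to maximize a linear function over $K_t$. With $\mathrm{poly}(k)$ such calls, we can find points of $K_t$ whose projections form a 2-approximate barycentric spanner of $P_{U_t}K_t$ [1]. This is a basis of its span in which every point of the set has coefficients at most $2$ in absolute value.

The combinations with coefficient vector of length at most $1/\sqrt k$ form an ellipsoid $E$ with $E\subseteq P_{U_t}K_t\subseteq2kE$. The same combinations lift the semi-axes of $E$ to at most $k$ *test points* in $K_t$. We now check (1) on the test points only.

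**Proposition V.1.** *With these changes, Theorem I.2 holds with $r=\mathrm{poly}(\alpha k/\epsilon)\log(n/\beta)$. Using Lemma II.3 for all moves gives an embedding into $\mathbb R^k$ with ratio $\alpha\,\mathrm{poly}(k)$.*

*Proof:* Section VII-A shows that passing the tests yields a witness with $\Gamma=17k^2$, so (2) still holds. Section III uses only two other facts about fitting. A failure supplies a violator in $K_t$, and a subspace of width at most $\theta_s$ fits at level $s$. Both remain true.

The total price is therefore at most $\alpha\,\mathrm{poly}(k)\,\mathrm{cost}(U)$. The first claim follows by enlarging $\rho$ in Section IV-B, and the second follows from (4). ■

The quality of the solver thus affects the dimension in Theorem I.2 but not its ratio. Levels with $\theta_s\ge|A_t|$ always fit, so the number of levels to inspect is doubly logarithmic in $|A_t|/\delta_t$. All remaining work is linear algebra, which we take to be exact.

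## VI. Tightness of our results

### A. The constant $\sqrt2$

The difficulty is a choice the algorithm must make for each new direction. Embedding it at full length costs $\sqrt2$ if it turns out to be noise. Shortening it loses something if it turns out to be signal, and $k$ such losses can fall on one group.

*Proof of Theorem I.3:* Take orthonormal vectors $e_{j,i}$ for $j\in[k]$ and $i\in[b]$. Index the groups by $g\in[b]^k$, and draw $\pi\in[b]^k$ uniformly.

There are $k$ stages. In stage $j$ every group $g$ receives one point. This point is $e_{j,g_j}$ if $g$ agrees with $\pi$ in the first $j-1$ positions, and zero otherwise. Under $U=\mathrm{span}\{e_{j,\pi_j}\}$, a group pays only at its first disagreement with $\pi$. Hence $\mathrm{OPT}\le1$.

Fix the coins of the algorithm. Call $i$ *loud* in stage $j$ if some copy of $e_{j,i}$ receives an output of length greater than $1-\epsilon/2$. The loud set depends only on $\pi_1,\dots,\pi_{j-1}$.

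Suppose that $\mathrm{ALG}\le\sqrt2-\epsilon$, and let $V$ be the range of an optimal $\Phi$. For a unit vector $e$ with $\|P_Ve\|=\mu\le\epsilon/4$,
$$\|e-\Phi y\|\ge\sqrt{1-\mu^2+\|y\|^2}-\mu\ge\frac{1+\|y\|}{\sqrt2}-\frac\epsilon2.$$
This exceeds $\sqrt2-\epsilon$ if $\|y\|>1-\epsilon/2$. So every loud index has $\|P_Ve_{j,i}\|>\epsilon/4$, and each stage has at most $16r/\epsilon^2$ loud indices.

Also, some $\pi_j$ is loud. Otherwise group $\pi$ would have error at least $\sqrt k\,\epsilon/2\ge\sqrt2$.

For each $j$, the probability that the loud set is this small and contains $\pi_j$ is at most $16r/(\epsilon^2b)$. Sum over $j$, average over the coins, and fix the worst $\pi$. ■

*Remark.* For an incremental algorithm, the output for $e_{j,i}$ has length at most $\|P_{V_j}e_{j,i}\|$, where $V_j$ is its subspace after stage $j$. The average of this over $i$ is at most $\sqrt{r/b}$. If errors are summed within each group, we still have $\mathrm{OPT}\le1$, but the expected error is at least $k(1-\sqrt{r/b})$.

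### B. Deterministic algorithms

*Proof of Theorem I.5(a):* Let $q=\lfloor k/2\rfloor$ and $b=11^r+1$. Build a tree of depth $q$. Each internal node owns $b$ indices and has one child for each pair of them. Let $N(x)$ be the maximum, over root-to-leaf paths, of the sum of $|x_t|$ over the pairs on the path. The points arrive in order of depth.

The adversary walks down from the root. Its current node receives $b$ new orthonormal vectors, and the other nodes at that depth receive zeros. By a volume bound, either one of these $b$ outputs has length at least $2$, or two of them are within distance $0.4$. In both cases some pair has total error at least $1$ under every isometry. The adversary descends to that pair.

Thus $\mathrm{ALG}\ge q$. Under the span of the chosen pairs, a path pays only where it leaves the adversary's path. So $\mathrm{OPT}\le2$. ■

*Proof of Theorem I.5(b):* Let $d=k+1$ and $q=\lfloor d/2\rfloor$. First present the columns of $\sqrt d\,I$, and let $Y_0$ be the matrix of outputs. Then take $T$ large and present $Tu_1,\dots,Tu_q$, with outputs $Tp_1,\dots,Tp_q$.

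Here $u_j$ is a unit vector orthogonal to $u_1,\dots,u_{j-1}$ that satisfies $Y_0u_j\in\mathrm{span}(p_1,\dots,p_{j-1})$. While the $p_i$ are independent, these are $k$ linear conditions, so $u_j$ exists. If they become dependent, continue with any orthonormal vectors.

An extreme point $x$ of $[-1,1]^d\cap\{u_1,\dots,u_q\}^\perp$ has at least $d/2$ coordinates equal to $\pm1$. The hyperplane $x^\perp$ therefore shows that $\mathrm{OPT}\le\sqrt2$.

We may assume $\mathrm{ALG}\le\sqrt k$, so an optimal $\Phi$ has $\|u_j-\Phi p_j\|\le\sqrt k/T$. For large $T$ the $p_j$ are then independent, and $\langle u_j,\Phi Y_0u_j\rangle\to0$ as $T\to\infty$. Hence $\|\sqrt d\,I-\Phi Y_0\|_F^2\ge qd-o(1)$. Some column has error at least $\sqrt q-o(1)$, and $q\ge k/2$. ■

## VII. Proofs of technical lemmas

### A. Proof of Lemma II.2

Let $U$ attain $\omega_t$. By John's theorem, there is a centered ellipsoid $E$, possibly degenerate, with $E\subseteq P_UK_t\subseteq\sqrt k\,E$. Every $x\in E$ is within $\theta$ of a point of $K_t$, so (1) gives
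$$\mathrm{dist}(x,V)\le3\theta+\eta\|x\|.\tag6$$

Let $H$ be the span of the semi-axes of $E$ of length at least $\theta/\eta$. There are at most $k+1$ possibilities for $H$. For a unit vector $u\in H$, applying (6) to $x=(\theta/\eta)u$ gives $\mathrm{dist}(u,V)\le4\eta<1$. So $P_V$ is injective on $H$, and $W=H\oplus(V\cap H^\perp)$ has the same dimension as $V$.

The matrix $P_{V^\perp}P_W=P_{V^\perp}P_H$ has rank at most $k$ and norm at most $4\eta$. Hence $D(V,W)\le4k\eta$ and $\|P_V-P_W\|\le4\eta$.

For $x\in E$, the point $x'=P_{H^\perp}x$ lies in $E$ and has length at most $\theta/\eta$. Therefore
$$\mathrm{dist}(x,W)=\mathrm{dist}(x',W)\le\mathrm{dist}(x',V)+4\eta\|x'\|\le8\theta.$$
It follows that $\mathrm{wid}_t(W)\le\theta+8\sqrt k\,\theta\le9\sqrt k\,\theta$. ■

*The variant for Section V.* Now $U=U_t$ and $\eta\le\eta_0$, and (6) is known only for the semi-axes. Define $H$ and $W$ as before. The unit vector along each long axis is within $4\eta$ of $V$. This gives $\|P_{V^\perp}P_H\|\le4\sqrt k\,\eta<1$ and $D(V,W)\le4k\eta$.

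Each short semi-axis is within $4\theta+4\sqrt k\,\theta$ of $W$, so all of $E$ is within $8k\theta$ of $W$. Hence $\mathrm{wid}_t(W)\le\theta+2k\cdot8k\theta\le17k^2\theta$. ■

### B. Proof of Lemma IV.1

Write $\eta=\eta_0$ and $h=h_\tau$. If $\nu$ is a unit vector orthogonal to $V$, then the minimax theorem and (1) give
$$\min_{\|z\|\le\eta}h(\nu-z)=\max_{c\in K_\tau}\big(\langle\nu,c\rangle-\eta\|c\|\big)\le\theta'.\tag7$$
The same holds for unit vectors orthogonal to $V'$.

Take the vectors $v_i,v_i',\nu_i,\nu_i'$ from the proof of Lemma II.3, for $V,V'$ and $Q=I$. There are $j$ nonzero angles. For each, let $u_i=(\nu_i+\nu_i')/\|\nu_i+\nu_i'\|$, where the denominator is at least $\sqrt2$. The reflection $I-2u_iu_i^T$ exchanges $v_i$ and $v_i'$ and fixes the other principal vectors. So the product $R$ of these reflections maps $V$ to $V'$.

By (7), some vector within $\sqrt2\,\eta$ of $u_i$ has $h$-value at most $\sqrt2\,\theta'$. Normalizing it gives a unit vector $g_i$ with $\|g_i-u_i\|\le3\eta$ and $h(g_i)\le2\theta'$. Apply the reflections $R_i=I-2g_ig_i^T$ to the basis in turn, and call their product $\tilde R$.

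Each reflection has drift $2|\Phi^Tg_i\,g_i^TA_\tau|\le4\theta'$. Each also raises the width by at most $4\theta'$, because $w=R_iw+2\langle g_i,w\rangle g_i$ for every $w$. Thus $\mathrm{wid}_\tau(\tilde RW)\le(9\sqrt k+4j)\theta'$.

Since $\|\tilde R-R\|\le6j\eta$ and $j\le\ell\le2k$,
$$D(\tilde RW,W')\le D(\tilde RW,RW)+D(RW,RV)+D(V',W')\le6j\ell\eta+8k\eta\le32k^2\eta.$$
Finish by moving from $\tilde RW$ to $W'$ with Lemma II.3. This has drift at most $32k^2\eta\cdot26k\theta'\le\theta'$, so the total is at most $(4j+1)\theta'$. ■
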